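# Tree Search with Dyadic Merging: The Dimension-Free Complexity of Planning for Smooth Systems with Few Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract:** Grids make globally optimal planning exponential in the state dimension $n$, and trees make it exponential in the number of time steps $K$. We determine a third bound that depends only on the accuracy $\varepsilon$. We consider Euler-discretized dynamics with Lipschitz state rewards and a fixed number of box-constrained inputs, $q$ of which enter nonlinearly. The dynamics have smoothness $s\ge1$, with Euclidean bounds that do not grow with $n$. Over a unit horizon, the logarithm of the worst-case number of model evaluations needed for an $\varepsilon$-optimal plan is
$$\min\{n,\ K,\ \varepsilon^{-2d/(2s+d)}\},\qquad d=q+1,$$
up to powers of $\log(K/\varepsilon)$. For twice differentiable input-affine systems the exponent is $2/5$. The lower bound holds for all randomized planners. The upper bound, which also covers running time, is attained by a tree search that merges nodes on a dyadic schedule of radii. With additive Brownian noise in a fixed number of channels, at least two, the same formula holds with $d=q+2$. We also find the exponent for deterministic discounted problems over an infinite horizon.

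## Introduction

A robot that plans in real time must replace its continuous dynamics by a finite object that it can search. The size of this object limits the accuracy of the plan. The limit is most severe for machines with many states and few actuators, such as tethered vehicles and flexible structures.

There are two classical constructions. A grid on the state space has size exponential in the dimension $n$ [2]. A tree of input sequences avoids the dimension, but has size exponential in the number of decisions $K$ [3, 4]. A high-dimensional physical system simulated with a small time step is a bad case for both.

Rivière, Lathrop and Chung [1] proposed that smooth dynamics admit a much smaller representation. Their Spectral Expansion Tree Search (SETS) uses long branches that follow the modes of the local controllability Gramian, and it performs well on hardware. Its guarantee, for twice differentiable dynamics and Lipschitz rewards, contains a steady-state error that further search does not remove. This leaves the question behind their method open: how small can a representation of a smooth system be if it must be accurate to a prescribed $\varepsilon$?

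We answer this question, up to logarithmic factors in the exponent, for systems with a fixed number of inputs and dimension-independent derivative bounds. The answer requires no controllability, stability, convexity or spectral decay.

The upper bound has two parts. The first is a covering theorem for nonlinear reachable sets. It is proved by propagating the Gaussian width of the approximation error, which carries more information than its norm. The second is an algorithm, Dyadic Merging Search (DMS), whose cost is governed by this covering number at the final accuracy. A matching lower bound shows that no planner has a better exponent.

## Results

We describe the results here, state them formally in Methods, and prove them in the Supplementary Materials. All of them concern the class in Assumption 1. The notation $\tilde\Theta$ hides powers of $\log(1/(\varepsilon\Delta t))$, so any time step $\Delta t$ that is polynomially small in $\varepsilon$ is covered.

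### The curse of dimensionality stops at an explicit dimension

Let $Q$ be the least worst-case number of evaluations of the dynamics and rewards that suffices for $\varepsilon$-optimal planning over a unit horizon. Theorem 3 gives
$$\log Q=\tilde\Theta\big(\min\{n,K,\varepsilon^{-\alpha}\}\big),\qquad \alpha=\frac{2d}{2s+d}.$$
Beyond $\varepsilon^{-\alpha}$, further states or time steps do not increase the exponent. Inputs that enter affinely do not affect $\alpha$.

| Dynamics with $m$ inputs | $\alpha$, deterministic | $\alpha$, two or more noise channels |
|---|---|---|
| Lipschitz, input-affine | $2/3$ | $1$ |
| Twice differentiable, input-affine | $2/5$ | $2/3$ |
| Smoothness $s$, input-affine | $2/(2s+1)$ | $2/(s+1)$ |
| Twice differentiable, general (the smoothness assumed in [1]) | $2(m+1)/(m+5)$ | $2(m+2)/(m+6)$ |

### One graph serves every reward

DMS builds its graph without evaluating rewards or derivatives, and without knowing $s$ or $q$. For deterministic dynamics the graph tracks every input sequence (Theorem 2). It can therefore be reused for new Lipschitz rewards, for obstacles with a clearance margin, and for games in which an adversary selects some inputs.

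Merging is essential. A tree fixed before the reward is known needs $\exp(c/\varepsilon)$ leaves, even for a two-dimensional system (Theorem 5). This applies to the SETS tree without reward-guided heuristics, for every branch length. In contrast, DMS needs $\exp(\tilde O(\varepsilon^{-2/5}))$ nodes for deterministic, twice differentiable input-affine systems of any dimension.

### Noise counts time twice

For deterministic systems, $d=q+1$ counts the nonlinear inputs and time. With additive Brownian noise, $d=q+2$. The reason is that a noisy state leaves a region of size $h$ in time $h^2$, so it meets more distinct parts of the vector field. The upper bound holds for any fixed number of noise channels. We prove the lower bound for two or more.

### Instability multiplies the exponent

Consider a deterministic problem over an infinite horizon, with discount rate $\lambda$ and a vector field that is $\mu$-Lipschitz in the state. Then $\alpha$ is replaced by $\alpha\max\{1,\mu/\lambda\}$ (Theorem 4). The lower bound here assumes that the derivative bound of the class is large enough relative to $\mu$.

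## Discussion

### Grids and trees

The grid and tree constructions [2–4] account for the terms $n$ and $K$ in our formula. For deterministic systems, discretization estimates allow $K$ to be lowered to order $\varepsilon^{-2}$, or to order $\varepsilon^{-1}$ when the velocity sets are convex. Without convexity, the constant in the first-order estimate grows with $n$ [6, 7].

The dimension-free exponents obtained in this way are $2$ in general and $1$ for input-affine systems. Our deterministic exponents are strictly smaller for every $s\ge1$. Rust's randomized method [5] also avoids the dimension, but it needs regular transition densities, which deterministic systems and systems with few noise channels lack.

### Pruning in kinodynamic planning

Discarding a node that lies near another is an established technique. It is used in Stable Sparse RRT [8], generalized label correcting [9], and the tree-structure algorithm of Alla, Falcone and Saluzzi [10]. The closest recent result is by Deshpande and How [11], who certify pruned trees for differentially flat systems. Their size bound is polynomial in the horizon and exponential in the dimension of the flat state.

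With one radius for all steps, the usual error estimate requires a radius of order $\varepsilon\Delta t$. Our covering theorem would then give only $(\varepsilon\Delta t)^{-\alpha}$ in the exponent. The dyadic schedule removes this loss. It adapts the binary-counter organization of Bentley and Saxe [12].

### Metric entropy

The exponent $2d/(2s+d)$ is known for the convex hull of a smooth $d$-parameter family in Hilbert space [13, 14]. This essentially covers deterministic systems whose velocity depends only on time and input. Theorem 1 shows that arbitrary smooth dependence on a high-dimensional state leaves the exponent unchanged.

Our local expansion is related to Taylor schemes for control systems [15]. The propagation of Gaussian width is in the spirit of Maurer's chain rule [16]. The lower bounds use the classical hidden-bump argument [17]. Theorem 5 is the packing argument of Kolmogorov and Tikhomirov [18], and a related bound for covering trees appears in [11].

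### Significance

The results confirm the premise of [1], that smoothness makes a continuous system compressible for planning, and they fix how far the compression can go. They also settle the choice of branch length for the deterministic class. The best length is $\varepsilon^{2/(2s+d)}$, but it appears only in the proof, because DMS uses all dyadic lengths at once.

These are worst-case asymptotic results, and we report no experiments. The constants and logarithmic powers are not optimized. Stiff models whose derivative bounds grow with $n$ are outside the class, as is state-dependent noise.

## Methods

### Problem formulation

The state $x_k\in\mathbb R^n$ and input $u_k\in U=[-1,1]^m$ obey
$$x_k=x_{k-1}+\Delta t\,f(x_{k-1},u_k)+B\omega_k,\qquad k=1,\dots,K. \tag{1}$$
Here $m\ge1$, $1/\Delta t$ is a positive integer, and $T=K\Delta t$. The $\omega_k\sim N(0,\Delta t\,I_r)$ are independent, and $r=0$ is the deterministic case.

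A policy $\pi$ chooses $u_k$ as a measurable function of $\omega_1,\dots,\omega_{k-1}$. Its value is
$$V(\pi)=\mathbb E\Big[\sum_{k=1}^K\Delta t\,e^{-\lambda k\Delta t}R(x_k)+e^{-\lambda T}D(x_K)\Big],\qquad V^*=\sup_\pi V(\pi).$$

A planner is given $x_0$, $B$ and the numerical parameters. It may evaluate $f$, $R$ and $D$ at arbitrary points. It must return a policy with $V(\pi)\ge V^*-\varepsilon$, with probability at least $2/3$ over its own randomness. We write $Q$ for the least number of evaluations with which one planner does this on every problem in the class. Running time counts operations on real numbers.

### Dyadic Merging Search

Fix $\delta\in(0,1]$ and let $J=\lfloor\log_2(1/\Delta t)\rfloor$. Let $j(k)$ be the largest $j\le J$ for which $2^j$ divides $k$. The merging radius at step $k$ is
$$\rho_k=\frac{\delta\,2^{j(k)}\Delta t}{J+1}.$$
Let $U_\delta$ be a product grid in $U$ with spacing at most $\delta$ and $O(\delta^{-m})$ points.

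**Algorithm 1: Dyadic Merging Search**

```
G[0] = {x0}
for k = 1,...,K:
    G[k] = empty
    for each node x in G[k-1] and each u in U_delta:
        x' = x + dt * f(x,u)
        if some node of G[k] is within rho_k of x':
            link (x,u) to that node
        else:
            add x' to G[k] with parent x, and link (x,u) to it
evaluate the rewards at the nodes and run backward induction
```

For $r>0$ we make three changes. Put $\ell=2+\log(1/(\delta\Delta t))$.

1. Each node is also expanded over disturbances $\hat\omega$ rounded to the lattice $\delta\Delta t\,\mathbb Z^r$. Backward induction averages over them.
2. Each node carries a *tag* $(S_0,\dots,S_J)$. At step $k$, $S_j$ is the sum of the $\hat\omega_i$ with $2^j\lfloor(k-1)/2^j\rfloor<i\le k$. Only nodes with equal tags are merged.
3. A transition that makes some $|S_j|$ exceed $4r\ell\sqrt{2^j\Delta t}$ leads to an absorbing node with zero reward.

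Rounding any sequence of inputs and disturbances and following the links gives a path $\hat x_k$ in the graph. The returned policy tracks this path and applies the input stored at the current node.

### Theoretical Results

All norms are Euclidean norms or the induced operator norms.

**Assumption 1.** Write $u=(a,v)\in[-1,1]^q\times[-1,1]^{m-q}$, and let $s\ge1$, $L\ge2$, $\mu>0$. The vector field is
$$f(x,u)=f_0(x,a)+\sum_{l=1}^{m-q}v_lf_l(x,a).$$
The derivatives of each $f_l$ of orders $0,\dots,\lceil s\rceil-1$ are bounded by $L$. The last of these is Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $L$. The field $f$ is $\mu$-Lipschitz in $x$, and $|B|\le L$. The rewards $R,D:\mathbb R^n\to[0,1]$ are 1-Lipschitz.

Set
$$\vartheta=\begin{cases}1&r=0,\\2&r>0,\end{cases}\qquad d=q+\vartheta,\qquad \alpha=\frac{2d}{2s+d}.$$
Constants $c,C>0$ depend only on $s,m,q,r,L,\mu,\lambda$. They never depend on $n$, $K$, $\Delta t$ or the accuracy.

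Our first result bounds reachable sets. Call a disturbance sequence *$b$-regular* if every sum of $i$ consecutive terms has norm at most $b\sqrt{i\Delta t}$.

**Theorem 1.** *Under Assumption 1, let $b\ge1$, $\delta\in(0,1]$ and $\ell=2+\log(1/(\delta\Delta t))$. Let $\tau\le1$ be a positive multiple of $\Delta t$. Consider the states reachable from one point at time $\tau$, with arbitrary inputs and $b$-regular disturbances. They can be covered by $\exp((b\ell)^C\delta^{-\alpha})$ balls of radius $\tau\delta$.*

Our second result shows that DMS turns this bound into a discrete representation.

**Theorem 2.** *Under Assumption 1, with $\ell$ as in Theorem 1, every layer of the DMS graph satisfies*
$$\log|G_k|\le(1+T)\,\ell^C\min\{n,\ 1/\Delta t,\ \delta^{-\alpha}\}.$$
*Until absorption, every sequence of inputs and disturbances satisfies*
$$|x_k-\hat x_k|\le C\delta\,te^{\mu t},\qquad t=k\Delta t. \tag{2}$$
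*Absorption has probability at most $\delta T$, and does not occur if $r=0$.*

For $r=0$, let $\eta$ be the bound (2) at $t=T$. Deleting the nodes within $\eta$ of an unsafe set leaves only safe plans, and retains the path of every plan with clearance greater than $2\eta$. Since (2) holds for each input sequence, it also bounds the error in the value of a zero-sum game played with these inputs.

Combining Theorem 2 with lower bounds gives the complexity of planning.

**Theorem 3.** *Consider the class of Assumption 1 with $T=1$, $\lambda=0$ and $\varepsilon\in(0,1)$. Put $\ell=2+\log(1/(\varepsilon\Delta t))$ and $\mathcal N=\min\{n,K,\varepsilon^{-\alpha}\}$. If $r\ne1$, then*
$$\ell^{-C}\mathcal N-C\ell\ \le\ \log(2+Q)\ \le\ \ell^C\mathcal N. \tag{3}$$
*The upper bound also holds for $r=1$. DMS attains it in time $n\exp(\ell^C\mathcal N)$.*

**Theorem 4.** *Consider the class of Assumption 1 with $r=0$, $\lambda>0$, $K=\infty$ and no terminal reward. Assume $L\ge L_0(s,\mu)$ for a sufficiently large $L_0$. Then (3) and the running-time bound hold with*
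$$\mathcal N=\min\big\{n,\ 1/\Delta t,\ \varepsilon^{-\alpha\max\{1,\mu/\lambda\}}\big\}.$$

The last result concerns the size of a tree, rather than the number of leaves that a search visits.

**Theorem 5.** *Let $f(x,u)=(1,u)$ on $\mathbb R^2$, with $x_0=0$, $r=0$, $T=1$, $\lambda=0$ and $D=0$. Let $\varepsilon\le1/68$ and $K\ge1/\varepsilon$. A set of input sequences that contains an $\varepsilon$-optimal plan for every 1-Lipschitz $R$ with values in $[0,1]$ has at least $\exp(1/(1088\varepsilon))$ elements.*

## Supplementary Materials

### Supplemental Theoretical Analysis

Lemmas 1–3 yield the covering theorem, from which the upper bounds follow. Lemmas 4–6 yield the lower bounds.

For a bounded set $A$ and a standard Gaussian vector $g$, define
$$w(A)=\mathbb E\sup_{x\in A}\langle g,x\rangle,\qquad \operatorname{rad}A=\sup_{x\in A}|x|,\qquad \|A\|=w(A)+\operatorname{rad}A.$$
Write $\operatorname{aco}A$ for the convex hull of $A\cup(-A)$. We use four standard facts, whose constants do not depend on the dimension [19, Chapter 3].

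- **(G1)** The width $w$ is unchanged by translations and convex hulls, and is additive under Minkowski sums. Also $\operatorname{diam}A\le\sqrt{2\pi}\,w(A)$.
- **(G2)** (Sudakov–Fernique.) If $|\phi(z)-\phi(z')|\le\sum_{i=1}^j|\psi_i(z)-\psi_i(z')|$ on a set $Z$, then $w(\phi(Z))\le\sqrt j\sum_iw(\psi_i(Z))$.
- **(G3)** (Gaussian concentration.) $w(A_1\cup\dots\cup A_M)\le\max_iw(A_i)+\sqrt{2\log M}\,\max_i\operatorname{rad}A_i$.
- **(G4)** (Sudakov.) $A$ can be covered by $\exp(Cw(A)^2/\eta^2)$ balls of radius $\eta$.

By (G1) and (G3), $\|\operatorname{aco}A\|\le C\|A\|$. Changing one argument at a time and applying (G2) shows that a $j$-linear map $P$ satisfies
$$\|P(A_1,\dots,A_j)\|\le C_j|P|\prod_i\|A_i\|. \tag{4}$$

### Supplemental Covering Bound

In this subsection, $\Lambda$ denotes a quantity $(b\ell)^C$, where $C$ may increase from line to line. Let $h=2^{-I}$ be the largest power of two not exceeding $\min\{h_0,\delta^{2/(2s+d)}\}$, for a small constant $h_0$. Then $I\le C\ell$.

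For $0\le i\le I$, divide $[-1,1]^q$ into $2^{iq}$ equal cubes. Let $c_i(a)$ be the center of the level-$i$ cube that contains $a$.

**Lemma 1.** *Fix $y\in\mathbb R^n$. For $|\xi|\le\Lambda$,*
$$f(y+h\xi,u)=\sum_{i=0}^I\sum_{\nu=1}^C\theta_{i\nu}(u)\,P_{i,\nu,c_i(a)}(\xi,\dots,\xi)+\varrho(\xi,u), \tag{5}$$
*with the following properties.*

- *The scalars satisfy $|\theta_{i\nu}|\le1$.*
- *Each $P_{i,\nu,c}$ is multilinear of some degree $j<s$, and $|P_{i,\nu,c}|\le C2^{-is}$. If $j\ge1$, then also $|P_{i,\nu,c}|\le Ch$.*
- *For $a$ in one level-$I$ cube, $\varrho$ is bounded by $\Lambda h^s$ and is $\Lambda h^s$-Lipschitz in $(\xi,a/h,v)$.*

*Proof.* Treat each $f_l$ separately, and absorb $v_l$ into $\theta$. Let $T_i$ be the Taylor polynomial of $f_l$ of degree $\lceil s\rceil-1$ at $(y,c_i(a))$, and put $T_{-1}=0$. Then
$$f_l=\sum_{i=0}^I(T_i-T_{i-1})+(f_l-T_I).$$

At $(y,c_i(a))$, a derivative of $T_i-T_{i-1}$ of order $j'<s$ equals that of $f_l-T_{i-1}$. By Taylor's theorem its norm is at most $C2^{-i(s-j')}$. Expand $T_i-T_{i-1}$ about this point in the variables $\xi$ and $2^i(a-c_i(a))\in[-1,1]^q$. A term of degree $j$ in $\xi$ then has a coefficient of norm at most $Ch^j2^{-i(s-j)}$. This gives both bounds on $P$, since $h\le2^{-i}$ and $j<s$.

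On the ball of radius $\Lambda h$ about $(y,c_I(a))$, the remainder $f_l-T_I$ is bounded by $\Lambda h^s$ and is $\Lambda h^{s-1}$-Lipschitz. Rescaling gives the last property. ∎

Let $\mathcal X$ be the set of vectors $(x-y)/h$, where $x$ is reachable from $y$ in time at most $h^\vartheta$ with $b$-regular disturbances. Let $\mathcal V=f(y+h\mathcal X,U)$ be the set of velocities at these states.

**Lemma 2.** *We have $\|\mathcal X\|\le\Lambda$. There is a subspace $E$ containing the range of $B$ such that*
$$\dim E\le\Lambda h^{-q},\qquad w(\Pi\mathcal V)\le\Lambda h^s,$$
*where $\Pi$ is the orthogonal projection onto $E^\perp$.*

*Proof.* The elapsed time is at most $h$, and the accumulated disturbance has norm at most $bh$. Hence
$$\mathcal X\subset\operatorname{aco}\mathcal V+\{B\omega:|\omega|\le b\}. \tag{6}$$
Since $f$ is bounded and Lipschitz, (G2) gives $\|\mathcal V\|\le C(h\|\mathcal V\|+b)$. The left side is finite. For small $h_0$ we obtain $\|\mathcal V\|\le Cb$, and then $\|\mathcal X\|\le Cb$.

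Call a finite set $A$ *sparse* if
$$\log|A|\le\Lambda,\qquad \operatorname{rad}A\le\Lambda,\qquad \sum_{e\in A}|e|^{q/s}\le\Lambda,$$
where the last sum means $|A|$ when $q=0$. Consider the statement
$$\mathcal V\subset\operatorname{aco}A+S,\qquad A\text{ sparse},\qquad \|S\|\le\Lambda h^p. \tag{7}$$
It holds for $p=0$, with $A=\{0\}$ and $S=\mathcal V$. We show that (7) for $p$ implies (7) for $\min\{p+1,s\}$.

Let $A'$ consist of $2A$ and the columns of $2b\sqrt r\,B$. This set is sparse, and $\|\operatorname{aco}A'\|\le\Lambda$ by (G3). By (6), each $\xi\in\mathcal X$ can be written as
$$\xi=\xi'+\xi'',\qquad \xi'\in\operatorname{aco}A',\quad \xi''\in\operatorname{aco}S.$$
We split (5) into three parts.

*The main part* is the double sum evaluated at $\xi'$. It has $Z\le\Lambda$ terms. By multilinearity it lies in $\operatorname{aco}A''$, where
$$A''=\{Z\,P_{i,\nu,c}(e_1,\dots,e_j):\ \text{all }i,\nu,c,\ \text{and }e_1,\dots,e_j\in A'\}.$$
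The first two conditions for sparsity of $A''$ are immediate. The third holds because
$$\sum_{e\in A''}|e|^{q/s}\le\Lambda\sum_{i=0}^I2^{iq}\,(2^{-is})^{q/s}\Big(1+\sum_{e\in A'}|e|^{q/s}\Big)^{s}\le\Lambda.$$

*The cross part* consists of the differences $P(\xi,\dots,\xi)-P(\xi',\dots,\xi')$. These vanish in degree zero. In positive degree, $|P|\le Ch$, and the difference is a bounded sum of multilinear terms with at least one argument $\xi''$. By (4), its set of values has $\|\cdot\|\le\Lambda h^{p+1}$. Taking the union over cubes, multiplying by $\theta$, and summing costs another factor $\Lambda$, by (G1) and (G3).

*The remainder* $\varrho(\mathcal X,U)$ has $\|\cdot\|\le\Lambda h^s$. This follows from Lemma 1 and (G2) on each cube, and then from (G3).

The induction therefore reaches $p=s$ after $\lceil s\rceil$ steps. Let $E$ be spanned by the range of $B$ and the elements of $A$ with norm greater than $h^s$. Sparsity allows at most $\Lambda(h^s)^{-q/s}=\Lambda h^{-q}$ such elements. The set $\Pi A$ has radius at most $h^s$, so $\|\operatorname{aco}\Pi A\|\le\Lambda h^s$ by (G3). Adding $w(\Pi S)\le w(S)$ completes the proof. ∎

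A *signal* is an input sequence together with a $b$-regular disturbance sequence. A *block* is a run of at most $\lceil h^\vartheta/\Delta t\rceil$ steps. Along a trajectory that starts a block at $y$, all velocities used in the block lie in $\mathcal V$.

**Lemma 3.** *Consider a block of duration $\tau'\le1$, a bounded set $X$, and a point $y\in X$. Drive two trajectories with the same signal, one from a point of $X$ and one from $y$. Let $X'$ be the set of all final differences. Then*
$$\operatorname{diam}X'\le(1+C\tau')\operatorname{diam}X.$$
*If $\operatorname{diam}X\le\Lambda h^s$, then also*
$$w(X')\le(1+C\tau')\,w(X)+\tau'\Lambda h^s.$$

*Proof.* Let $y_k$ be the trajectory from $y$, and let $e_k$ be the difference. The disturbances cancel, so
$$e_{k+1}=e_k+\Delta t\,\phi(e_k,y_k,u_{k+1}),\qquad \phi(e,z,u)=f(z+e,u)-f(z,u).$$
Grönwall's inequality gives $|e_k|\le C\operatorname{diam}X$, and hence $|e_k-e_0|\le C\tau'\operatorname{diam}X$. This proves the first claim.

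Now suppose $|e|\le\Lambda h^s$. The map $\phi$ is $\mu$-Lipschitz in $e$ and $C|e|$-Lipschitz in $v$. In $(z,a)$ it is $C|e|^\sigma$-Lipschitz, where $\sigma=\min\{s-1,1\}$. Since $s\sigma\ge s-1$, this last constant is at most $\Lambda h^{s-1}$.

The possible values of $y_k$ have width at most $\Lambda h$ by Lemma 2, and a level-$I$ cube has width at most $Ch$. Let $w_k$ be the width of the set of possible $e_k$. For $a$ in one cube, (G2) bounds the width of the values of $\phi$ by $Cw_k+\Lambda h^s$. Because $|\phi|\le\Lambda h^s$, (G3) gives a bound of the same form for the union over cubes. Thus
$$w_{k+1}\le(1+C\Delta t)\,w_k+\Delta t\,\Lambda h^s,\qquad w_0=w(X).$$
Iterating proves the second claim. ∎

**Proof of Theorem 1.** Divide the time interval into blocks of $\lceil h^\vartheta/\Delta t\rceil$ steps, with a shorter last block if necessary. There are at most $2h^{-\vartheta}$ blocks. We partition the signals into classes, starting with one class and refining once per block.

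At the start of a block of duration $\tau'$, let $X$ be the set of states produced by one class. Choose $y\in X$, and take $E$ from Lemma 2. Apply each signal of the class, restricted to the block, from $y$. The resulting increment lies in $\tau'\operatorname{conv}\mathcal V+\operatorname{range}B$. The components of these increments in $E^\perp$ therefore form a set of width at most $\tau'\Lambda h^s$.

The components in $E$ lie in a ball of radius $Cb$. Divide this ball into pieces of diameter at most $\tau'h^s/\sqrt{1+\dim E}$. Since $\tau'\ge\Delta t$, at most $\exp(\Lambda h^{-q})$ pieces are needed. Each has width at most $\tau'h^s$. Refine the class according to the piece.

Within a new class, the endpoints of the trajectories from $y$ form a set $Y$ with
$$w(Y)+\operatorname{diam}Y\le\tau'\Lambda h^s.$$
The true states of the new class lie in $Y+X'$, with $X'$ as in Lemma 3.

First iterate the diameter bound of Lemma 3. The block durations sum to $\tau\le1$, so every class has diameter at most $\Lambda h^s$ at every block boundary. The exponent in this $\Lambda$ does not depend on the block. The width bound of Lemma 3 then applies uniformly to all blocks. Iterating it shows that each final class has width at most $\tau\Lambda h^s$.

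There are at most $\exp(\Lambda h^{-q}h^{-\vartheta})=\exp(\Lambda h^{-d})$ classes. By (G4), each is covered by $\exp(\Lambda h^{2s}/\delta^2)$ balls of radius $\tau\delta$. Our choice of $h$ makes both $h^{-d}$ and $h^{2s}/\delta^2$ at most $C\delta^{-\alpha}$. ∎

### Supplemental Upper Bounds

**Proof of Theorem 2.** *Tracking.* At most $k/2^j$ indices $i\le k$ have $j(i)=j$. Therefore $\sum_{i\le k}\rho_i\le\delta k\Delta t$. Rounding the input and the disturbance changes one step by at most $C\delta\Delta t$, so
$$|x_k-\hat x_k|\le(1+\mu\Delta t)|x_{k-1}-\hat x_{k-1}|+C\delta\Delta t+\rho_k.$$
This gives (2).

*Absorption.* Merging preserves tags, so the tag of $\hat x_k$ is that of the actual rounded disturbances. Each $S_j$ is a Gaussian vector with covariance at most $2^j\Delta t\,I_r$, plus a rounding error of norm at most $\sqrt{r2^j\Delta t}$. It exceeds its threshold with probability at most
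$$2r\exp(-9r\ell^2/2)\le\frac{\delta\Delta t}{J+1}.$$
A union bound over $j$ and $k$ gives $\delta T$.

*Size.* Fix $k$, and put $k'=k-2^{j(k)}$ and $\tau=2^{j(k)}\Delta t\le1$. Every stored node is an exact successor of its parent. Following parents, each node of $G_k$ is thus exactly reachable in time $\tau$ from an ancestor in $G_{k'}$.

The disturbances along this chain obey the tag thresholds. A sum of at most $2^j$ consecutive disturbances is a signed sum of at most three values of $S_j$. So the disturbances between $k'$ and $k$ are $C\ell$-regular.

Nodes of $G_k$ with the same tag are more than $\rho_k=\tau\delta/(J+1)$ apart, and there are at most $\exp(C\ell^2)$ tags. We bound the number of descendants in $G_k$ of one ancestor in three ways.

- Theorem 1, with $\delta/(2J+2)$ in place of $\delta$, gives $\exp(\ell^C\delta^{-\alpha})$.
- Comparing volumes in a ball of radius $C\ell$ gives $\exp(\ell^Cn)$.
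- Each node has at most $\exp(C\ell)$ children, which gives $\exp(C\ell/\Delta t)$.

Hence
$$\log|G_k|\le\log|G_{k'}|+\ell^C\min\{n,1/\Delta t,\delta^{-\alpha}\}.$$
Repeating $k\mapsto k'$ reaches a multiple of $2^J$ in at most $J$ moves. It then reaches zero in at most $2T$ further moves. This proves the size bound. ∎

**Proof of the upper bounds in Theorems 3 and 4.** Let $\hat V(\pi)$ be the value of a policy when rewards are collected along $\hat x_k$. Backward induction maximizes $\hat V$ over all policies, because each disturbance is independent of the past. It therefore suffices to make $|V(\pi)-\hat V(\pi)|\le\varepsilon/2$ for every $\pi$.

In Theorem 3, Theorem 2 gives $|V-\hat V|\le C\delta$, and we take $\delta=c\varepsilon$.

In Theorem 4, truncate at $T=\lambda^{-1}\log(C/\varepsilon)$, rounded up to a multiple of $\Delta t$. The omitted reward is at most $e^{-\lambda T}/\lambda\le\varepsilon/4$. By (2), the remaining error is at most
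$$C\delta\,T^2\max\{1,e^{(\mu-\lambda)T}\}.$$
This is at most $\varepsilon/4$ for $\delta=c\,\ell^{-2}\varepsilon^{\max\{1,\mu/\lambda\}}$.

In both cases the graph has at most $\exp(\ell^C\mathcal N)$ nodes and links. Comparing each candidate with every stored node takes $n\exp(\ell^C\mathcal N)$ operations in total. ∎

### Supplemental Lower Bounds

For each $N$, fix a set $\Sigma\subset\{0,1\}^N$ with $|\Sigma|\ge e^{N/8}$ whose elements differ pairwise in at least $N/4$ places. A greedy choice provides one, since Hoeffding's inequality bounds the size of a Hamming ball of radius $N/4$ by $2^Ne^{-N/8}$. All examples below have $x_0=0$ and $D=0$.

**Lemma 4.** *Fix the dynamics. Let $R_\sigma$, for $\sigma\in\Sigma$, be rewards that are nonzero on pairwise disjoint sets. If no policy is $\varepsilon$-optimal for more than $A$ of them, then $Q\ge\frac23|\Sigma|-A$.*

*Proof.* Fix the random seed of the planner and run it with $R=0$. Its queries detect at most $Q$ of the rewards. On every other reward it returns the same policy, which succeeds for at most $A$ of them. So each seed succeeds on at most $Q+A$ rewards. Averaging over seeds proves the claim. ∎

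Our hard systems have an *address* $y\in\mathbb R^\vartheta$ and a *memory* $z\in\mathbb R^N$. Any further state coordinates are idle. If $r=0$, the address is a clock, $y_k=k\Delta t$. If $r\ge2$, it is the running sum of the first two coordinates of the noise.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that is supported in $(0,1)$ and equals $1$ on $[1/4,3/4]$. Write $K_0=1/\Delta t$, and let $\ell$ be as in Theorem 3.

**Lemma 5.** *Let $r\ne1$, and let $M\ge C\ell$ be an integer with $K_0\ge CM^\vartheta$. There are $N_0$ functions $\chi_j(y)$ with disjoint supports, where $c\ell^{-2}M^\vartheta\le N_0\le M^\vartheta$, whose derivatives of order $i$ are bounded by $C_iM^i$. For each $j$, with probability at least $63/64$, there are at least $K_0/(80N_0)$ indices $k<K_0/2$ with $\chi_j(y_k)=1$.*

*Proof.* For $r=0$, take $N_0=M$ and $\chi_j(y)=\chi(2My-j)$ for $0\le j<M$. Each function equals $1$ on an interval of length $1/(4M)$ inside $[0,1/2)$. This interval contains at least $K_0/(4M)-1$ grid times.

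For $r\ge2$, put $M_1=\lfloor cM/\ell\rfloor$, $N_0=M_1^2$ and $S=M_1/M$. For $j\in\{0,\dots,M_1-1\}^2$, let $\chi_j$ be the extension of
$$\chi(My_1-j_1)\,\chi(My_2-j_2)$$
with period $S$ in each coordinate. It equals $1$ on a periodic family of squares with area fraction $p=1/(4N_0)$. Let $I_k$ indicate that $y_k$ lies in these squares, and put
$$X=\sum_{K_0/4\le k<K_0/2}I_k.$$

A unimodal density $\varphi$ satisfies $|S\sum_{i\in\mathbb Z}\varphi(x+iS)-1|\le S\max\varphi$. Applying this to each Gaussian coordinate gives, for $k\ge K_0/4$ and $i\ge1$,
$$\mathbb EI_k\ge p(1-4S),\qquad \mathbb E[I_{k+i}\mid y_k]\le p\big(1+S\sqrt{K_0/i}\big)^2.$$
Thus $\mathbb EX\ge pK_0/10$, and
$$\operatorname{Cov}(I_k,I_{k+i})\le p\,\mathbb EI_k\,\big(4S+2S\sqrt{K_0/i}+S^2K_0/i\big).$$
Summing over $i\le K_0$ and over $k$ yields
$$\frac{\operatorname{Var}X}{(\mathbb EX)^2}\le\frac{10}{pK_0}+20(8S+S^2\ell).$$
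This is at most $1/256$ for suitable $c$ and $C$. By Chebyshev's inequality, $X\ge\mathbb EX/2\ge K_0/(80N_0)$ with probability at least $63/64$. ∎

Let $N=N_0M^q$. Index the memory coordinates by pairs $(j,i)$, where $j$ is an address index and $i\in\{0,\dots,M-1\}^q$. Give the memory the velocity
$$F_{j,i}(y,u)=\kappa M^{-s}\chi_j(y)\times\begin{cases}\prod_{l=1}^q\chi(Ma_l-i_l)&q\ge1,\\ v_1&q=0.\end{cases} \tag{8}$$
At any point, at most one coordinate of $F$ is active. Its derivatives of order $p$ in $(y,a)$ therefore have Euclidean norm at most $C_p\kappa M^{p-s}$, independently of $N$. Interpolating between orders $\lceil s\rceil-1$ and $\lceil s\rceil$ bounds the Hölder constant by $C\kappa$. So Assumption 1 holds for all $\kappa\le c$. The input $u=0$ writes nothing.

**Lemma 6.** *In the setting of Lemma 5, suppose $K_0\ge80N$. There is a number $\zeta$ with*
$$\kappa M^{-d/\alpha}/160\le\zeta\sqrt N\le\kappa$$
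*and the following property. For each $\sigma\in\{0,1\}^N$, some policy achieves $\mathbb E|z_k-\zeta\sigma|\le\zeta\sqrt N/8$ for all $k\ge K_0/2$. If $r=0$, it achieves $z_k=\zeta\sigma$ exactly.*

*Proof.* Put $H=\lfloor K_0/(80N)\rfloor$ and $\zeta=\kappa M^{-s}H\Delta t$. The bounds on $\zeta$ follow from $N\le M^d$ and $s+d/2=d/\alpha$.

For each $j$, consider the first $HM^q$ indices $k<K_0/2$ with $\chi_j(y_k)=1$. Assign them in order to the coordinates $(j,i)$, giving $H$ indices to each. At an index assigned to a coordinate with $\sigma_{j,i}=1$, apply $a_l=(i_l+\frac12)/M$, or apply $v_1=1$ if $q=0$. At all other indices apply $u=0$.

Every coordinate stays in $[0,\zeta]$. By Lemma 5 it ends at $\zeta\sigma_{j,i}$ with probability at least $63/64$, and with certainty if $r=0$. Hence $\mathbb E|z_k-\zeta\sigma|^2\le\zeta^2N/64$. ∎

**Proof of the lower bound in Theorem 3.** We may assume $\mathcal N\ge\ell^C$ for a large $C$, since otherwise the claim is trivial. Take $\kappa$ to be a small constant and $M=\lfloor c\,\mathcal N^{1/d}\rfloor$. For small $c$, Lemmas 5 and 6 apply, $N+2\le n$, and
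$$\rho:=\zeta\sqrt N/4\ge8\varepsilon.$$

Define $R_\sigma(x)=\max\{0,\rho-|z-\zeta\sigma|\}$ for $\sigma\in\Sigma$. The centers are at least $2\rho$ apart, so these rewards are nonzero on disjoint sets. Every policy therefore has $\sum_\sigma V_\sigma(\pi)\le\rho$.

The policy of Lemma 6 has expected stage reward at least $\rho/2$ for half the horizon, so $V_\sigma^*\ge\rho/4$. An $\varepsilon$-optimal policy must earn at least $\rho/8$. One policy can do this for at most eight rewards.

Lemma 4 gives $Q\ge\frac23e^{N/8}-8$, and $N\ge c\ell^{-2}\mathcal N$. ∎

**Proof of the lower bound in Theorem 4.** Again assume $\mathcal N\ge\ell^C$ for a large $C$. In particular $\ell\ge4$ and $\mu\Delta t\le1/\ell$. Take $\kappa=c/\ell$ and $M=\lfloor(c'\mathcal N/\ell^2)^{1/d}\rfloor$, with $c'$ small. Then $N=M^d$.

For rewards that are nonzero on disjoint sets, $\sum_\sigma V_\sigma(\pi)\le1/\lambda$. If each $V_\sigma^*\ge2\varepsilon$, Lemma 4 applies with $A=1/(\lambda\varepsilon)$ and gives (3). It remains to construct such rewards.

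*Case $\mu\le\lambda$.* Use the dynamics and rewards of the preceding proof. Then $V_\sigma^*\ge c\zeta\sqrt N\ge cM^{-d/\alpha}/\ell$. This is at least $2\varepsilon$ by the choice of $M$, because $\alpha<2$.

*Case $\mu>\lambda$.* Choose a smooth $\varphi$ that equals the identity on $[0,1]$, is constant on $[2,\infty)$, and satisfies $0\le\varphi'\le1$. Add to (8) the amplifier
$$\mu'\varphi(|z|)\,z/|z|,\qquad \mu'=\mu(1-1/\ell).$$
It is $\mu'$-Lipschitz, and its derivatives of each order are bounded independently of $N$. The field (8) is $(\mu/\ell)$-Lipschitz in the state when $c$ is small. So Assumption 1 holds for $L\ge L_0(s,\mu)$.

Put $\gamma=1+\mu'\Delta t$, and let $k_*$ be the largest integer with $\zeta\sqrt N\gamma^{k_*}\le1$. Since $\kappa$ is small, $k_*\ge2K_0$. Apply the input sequence of Lemma 6 for $\sigma$, and call the resulting memory $z_k^\sigma$.

Up to step $k_*$, we have $|z_k^\sigma|\le\zeta\sqrt N\gamma^k\le1$, so the amplifier is linear. At step $k_*$, a coordinate is zero if its bit is zero. Otherwise it lies between $e^{-\mu}\zeta\gamma^{k_*}$ and $\zeta\gamma^{k_*}$. The points $z_{k_*}^\sigma$, for $\sigma\in\Sigma$, are therefore at least $2\rho:=e^{-2\mu}/2$ apart.

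Set $R_\sigma(x)=\max\{0,\rho-|z-z_{k_*}^\sigma|\}$. Between the end of writing and step $k_*$, the memory moves at speed at most $\mu$. It thus earns stage reward at least $\rho/2$ for a time at least $c$ up to step $k_*$. This gives $V_\sigma^*\ge c\,e^{-\lambda k_*\Delta t}$.

Finally, $\log\gamma\ge\mu\Delta t(1-2/\ell)$ and $\log(1/(\zeta\sqrt N))\le C\ell$. It follows that
$$k_*\Delta t\le\mu^{-1}\log\frac1{\zeta\sqrt N}+C,\qquad V_\sigma^*\ge c\big(M^{-d/\alpha}/\ell\big)^{\lambda/\mu}.$$
Since $M^d\le c'\ell^{-2}\varepsilon^{-\alpha\mu/\lambda}$, the last quantity is at least $2\varepsilon$ for small $c'$. ∎

**Proof of Theorem 5.** Write the state as $(t,y)$. Put $\eta=\lceil33\varepsilon K\rceil/K\in[33\varepsilon,34\varepsilon]$ and $N=\lfloor1/(2\eta)\rfloor\ge1/(4\eta)$.

For $\sigma\in\Sigma$, let $y_\sigma(t)$ consist of $N$ consecutive tents of width $2\eta$ and height $\pm\eta$, with signs given by $\sigma$. Let it vanish elsewhere. Define
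$$R_\sigma(t,y)=\max\{0,\ 1-|y-y_\sigma(t)|/2\}.$$
This reward is 1-Lipschitz. The path $y_\sigma$ is feasible, so $V_\sigma^*=1$. An $\varepsilon$-optimal plan therefore satisfies $\sum_k\Delta t\,|y_k-y_\sigma(k\Delta t)|\le2\varepsilon$.

In this same norm, two distinct paths $y_\sigma$ are at distance at least $(N/4)\,2\eta^2\ge\eta/8>4\varepsilon$. No plan can serve two rewards, so at least $e^{N/8}\ge\exp(1/(1088\varepsilon))$ plans are needed. ∎
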